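Claude

*Autonomous unpublished manuscript*

LETTER

# The Exact Threshold for Global Convergence of the $L_{1-\beta2}$ Neurodynamic Flow under Restricted Isometry

**This letter determines when the proximal neurodynamic flow of Zhao, Liao, and He, for least squares with penalty $\lambda(\|x\|_1-\beta\|x\|_2)$, $\beta\in(0,1]$, is guaranteed to converge globally. We consider two settings: the sensing matrix is a near isometry on the whole space, or it has the restricted isometry property and the data come from a sufficiently sparse signal with small noise. For every isometry constant $\eta\in(0,1)$ and step size $\tau>0$, we give an explicit threshold $R_c(\eta,\tau)$, equal to $(1+\sqrt2\eta)/(1-\eta^2)$ for $\tau\le1$. A KKT point of norm greater than $\lambda\beta R_c$ is the global minimizer and is reached from every initial state in finite time (in fixed time in the first setting). The threshold cannot be lowered. Arbitrarily close below it, there can be exponentially many stable spurious equilibria if $\tau<1/(1-\eta)$, and deciding global convergence is coNP-hard if $\tau\le1$.**

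## 1 Introduction

Compressed sensing seeks a sparse signal $x_0\in\mathbb R^n$ from measurements $b=Ax_0+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is noise. A widely used nonconvex model is

$$\min_x\ F(x)=g(x)+f(x),\qquad g(x)=\tfrac12\|Ax-b\|_2^2,\quad f(x)=\lambda(\|x\|_1-\beta\|x\|_2),\tag{1.1}$$

with $\lambda>0$ and $\beta\in(0,1]$. Extending the flow of Garg and Baranwal (2020) for the Lasso, Zhao, Liao, and He (2022) proposed the fixed-time stable neurodynamic flow (FTSNF)

$$\dot x=-\Gamma(\|x-h\|_2)\,(x-h),\qquad h\in\operatorname{Prox}_{\tau f}(x-\tau\nabla g(x)),\tag{1.2}$$

where $\Gamma(t)=\alpha t^{a_1-1}+\gamma t^{a_2-1}$, $\alpha,\gamma,\tau>0$, and $0<a_1<1<a_2$.

Their theorem 2 asserts global fixed-time convergence to a KKT point $x^*$ when $\lambda\beta l<1-\eta$ and $\tau<2(1-\eta-\lambda\beta l)/(1+\eta)^2$. Here $\eta$ is the restricted isometry constant and $l$ is a Lipschitz constant of the gradient of $\|\cdot\|_2$. That gradient has no global Lipschitz constant. With the local constant $l=1/\|x^*\|_2$, the first hypothesis becomes

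$$\|x^*\|_2>\frac{\lambda\beta}{1-\eta}.\tag{1.3}$$

Their proof also applies the restricted isometry property (RIP) to states that need not be sparse. It therefore leaves open how large a KKT point must be to attract every trajectory.

Other work on problem 1.1 does not settle this question. Yin, Lou, He, and Xin (2015) and Lou and Yan (2018) analyzed convergence to stationary points. Ouyang and Yates (2024) proved that global minimization is NP-hard. Under the RIP, Hu, Wang, and Yang (2026) showed that thresholding with truncation or continuation approaches the true signal within a tolerance. The closest results in method are those of Olsson, Carlsson, Andersson, and Larsson (2017) and Carlsson, Gerosa, and Olsson (2020). They proved uniqueness of sparse stationary points for relaxations of the cardinality function by comparing the vectors $x-\nabla g(x)$ at two such points, and we borrow that device. To our knowledge, no sharp criterion was known for the penalty in problem 1.1, which is neither separable nor weakly convex.

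We show that the answer is given by

$$R_c(\eta,\tau)=\begin{cases}\dfrac{1+\sqrt{2\eta^2-\big((1-\eta^2)\tau-1\big)_+^2}}{1-\eta^2},&\tau\le\dfrac1{1-\eta},\\[3mm]\tau,&\tau\ge\dfrac1{1-\eta}.\end{cases}\tag{1.4}$$

Our contributions are the following:

- Under the RIP of order $2s$, an $s$-sparse KKT point with $\|x^*\|_2>\lambda\beta R_c$ is the only $s$-sparse equilibrium. If the signal is sufficiently sparse and the noise is small, every trajectory reaches it in finite time. If instead $\|A^TA-I\|_2\le\eta$, every trajectory reaches it in fixed time.
- The constant $R_c$ is optimal for every $\eta$, $\tau$, and $\beta$. For $\tau<1/(1-\eta)$, there can be $2^N$ stable spurious equilibria in dimension $2N+2$, arbitrarily close below the threshold.
- In these settings, condition 1.3 guarantees global convergence for exactly one step size, $\tau=1/(1-\eta)$.
- For $\tau\le1$, deciding global convergence is coNP-hard on every interval of norms between condition 1.3 and the threshold.

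Section 2 defines the solutions of the flow and gives a Lyapunov function. Section 3 proves convergence above the threshold, and section 4 draws two corollaries. Section 5 contains the lower bounds, and section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\hat x=x/\|x\|$, $t_+=\max\{t,0\}$, $Q=A^TA$, and $\mathbf 1$ is the all-ones vector. Dividing $x$, $b$, and $\lambda$ by $\lambda\beta$ leaves $A$ and $\tau$ unchanged and only rescales $\alpha$ and $\gamma$. **Unless stated otherwise, we normalize $\lambda\beta=1$**, so that $f(x)=\lambda\|x\|_1-\|x\|$ with $\lambda\ge1$. A KKT point is an $x\ne0$ with $\nabla g(x)+\lambda\xi-\hat x=0$ for some $\xi\in\partial\|x\|_1$.

## 2 System Stability

**Definition 1** (Candès, 2008). *$A$ has the RIP of order $2s$ with constant $\eta\in(0,1)$ if $\|Q_{TT}-I\|\le\eta$ for all index sets with $|T|\le2s$.*

Our global results concern two settings.

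- **Setting F (full).** $\|Q-I\|\le\eta$. Here we take $s=n$.
- **Setting S (sparse).** $b=Ax_0+e$, where $x_0$ is $k$-sparse, $k\ge1$, and $\|A^Te\|_\infty\le\lambda/10$. Moreover, $A$ has the RIP of order $2s$ with constant $\eta$ for some $s\ge1024k/(1-\eta)$.

The constants 10 and 1024 have not been optimized.

**Lemma 1** (Lou & Yan, 2018, lemma 1). *Let $t=\|w\|_\infty$. Call $x$ aligned if $x_iw_i\ge0$ for all $i$ and $x_i=0$ whenever $|w_i|<t$. Then $\operatorname{Prox}_{\tau f}(w)$ consists of:*

1. *The point $z+\tau\hat z$, where $z_i=\operatorname{sign}(w_i)(|w_i|-\tau\lambda)_+$, if $t>\tau\lambda$.*
2. *All aligned vectors of norm $\tau$, if $t=\tau\lambda$.*
3. *All aligned 1-sparse vectors of norm $t-\tau(\lambda-1)$, if $\tau(\lambda-1)<t<\tau\lambda$.*
4. *The origin, if $t\le\tau(\lambda-1)$.*

Since this operator can be multivalued, we read equation 1.2 as a differential inclusion. A solution is an absolutely continuous curve whose velocity lies, almost everywhere, in the convex hull of the possible right-hand sides (with value zero when $h=x$). This set-valued field is upper semicontinuous with compact convex values, so local solutions exist (Filippov, 1988). An equilibrium is a point at which the hull contains zero.

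Let $\Phi$ be the convex envelope of $\tau f+\frac12\|\cdot\|^2$, and let $\Phi^*$ be its conjugate. Danskin's theorem gives $\partial\Phi^*(w)=\operatorname{conv}\operatorname{Prox}_{\tau f}(w)$. Put

$$P(x)=\frac{\partial\Phi(x)-x}{\tau},\quad\text{so that}\quad p\in P(x)\iff x\in\operatorname{conv}\operatorname{Prox}_{\tau f}(x+\tau p).$$

**Lemma 2.** *Every $p\in P(x)$ has the form*

$$p=(\lambda-\delta)\xi-\frac{x}{\max\{\|x\|,\tau\}},\qquad\xi\in\partial\|x\|_1,\quad\delta\in[0,1],\tag{2.1}$$

*where $\|x\|_1=\tau(1-\delta)$ if $\delta>0$. Moreover, $\|p\|_\infty\le\lambda-\delta$ and $p_ix_i\ge0$ for all $i$. If $\|x\|>\tau$, then $P(x)=\lambda\partial\|x\|_1-\hat x$.*

**Proof.** Apply lemma 1 to $w=x+\tau p$. Take $\delta=0$ in cases 1 and 2, $\delta=\lambda-t/\tau$ in case 3, and $\delta=1$ in case 4. In cases 2 and 3, take $\xi=w/t$. The last term of equation 2.1 has norm at most $1-\delta\le\lambda-\delta$, which gives the two inequalities. The final assertion restates case 1. □

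For $w=x-\tau\nabla g(x)$, define

$$V(x)=\Phi(x)+\tau g(x)-\tfrac12\|x\|^2,\qquad D(x)=\Phi(x)+\Phi^*(w)-w^Tx.$$

Both functions are continuous, and $D\ge0$. The next lemma adapts the duality-gap computation for generalized conditional gradient methods (Bredies, Lorenz, & Maass, 2009).

**Lemma 3.** *Suppose that $A$ has no zero column.*

1. *$V\le\tau F$, with equality if $\|x\|\ge\tau$, and $V$ is coercive.*
2. *$x$ is an equilibrium if and only if $D(x)=0$, or equivalently $-\nabla g(x)\in P(x)$. For $\|x\|>\tau$, this means that $x$ is a KKT point.*
3. *Along every solution, almost everywhere,*

$$\dot V\le-D\,\inf_h\Gamma(\|x-h\|)\le-\min\{\alpha,\gamma\}\,D,\tag{2.2}$$

*where the middle term is zero if $D=0$. Hence solutions extend to all $t\ge0$, and $\int_0^\infty D\,dt<\infty$.*

**Proof.** The function $\tau\lambda\|x\|_1+\frac12(\|x\|-\tau)_+^2-\frac12\tau^2$ is a convex minorant of $\tau f+\frac12\|\cdot\|^2$ and agrees with it for $\|x\|\ge\tau$. The homogeneous function $\|Ax\|+f(x)$ is positive on the unit sphere, so $F$ is coercive. This proves part 1.

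Multiplying vectors by positive scalars does not affect whether their convex hull contains zero. Thus $x$ is an equilibrium exactly when $x\in\partial\Phi^*(w)$, which gives part 2.

For $h\in\operatorname{Prox}_{\tau f}(w)$, convexity of $\Phi$ bounds the directional derivative:

$$V'(x;h-x)\le\Phi(h)-\Phi(x)-w^T(h-x)=-D(x).$$

Since $V$ is locally Lipschitz and $V'(x;\cdot)$ is sublinear, part 3 follows. □

Call a KKT point $x$ with support $S$ *nondegenerate* if $|\xi_i|<1$ for $i\notin S$ and the matrix $Q_{SS}-\|x\|^{-1}(I-\hat x_S\hat x_S^T)$ is positive definite.

**Lemma 4.** *Suppose that $A$ has no zero column.*

1. *A nondegenerate KKT point of norm greater than $\tau$ is a strict local minimizer of $F$ and an asymptotically stable equilibrium.*
2. *In setting F, a KKT point $x^*$ of norm $R>1/(1-\eta)$ satisfies $F(x)\ge F(x^*)+\frac12(1-\eta-1/R)\|x-x^*\|^2$ for all $x$.*

**Proof.** Near a nondegenerate point, the partial derivatives of $g-\|\cdot\|$ outside $S$ have modulus less than $\lambda$. Setting those coordinates to zero therefore lowers $F$, and nearby KKT points are supported on $S$. On $\mathbb R^S$, $F$ is locally strongly convex. The point is thus a strict local minimizer of $V=\tau F$ and an isolated zero of $D$, and equation 2.2 gives asymptotic stability.

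For part 2, the function $g(x)+\lambda\|x\|_1-(\|x\|^2+R^2)/(2R)$ lies below $F$ and equals it at $x^*$. It is $(1-\eta-1/R)$-strongly convex and is minimized at $x^*$. □

## 3 Neurodynamic Flows above the Threshold

Define

$$\Theta(R,r)=\sqrt{\frac{(R-1)^2+(r-1)^2}{R^2+r^2}}.$$

With $\kappa=1-\eta^2$, completing squares gives

$$\Theta(R,r)\le\eta\iff(\kappa R-1)^2+(\kappa r-1)^2\le2\eta^2,\tag{3.1}$$

and likewise for strict inequalities. This disk is the source of formula 1.4.

**Theorem 1.** *Let $A$ have the RIP of order $2s$ with constant $\eta$, and let $x^*$ be an $s$-sparse KKT point of norm $R>\max\{1,\tau\}$. For every $s$-sparse $x$ and every $p\in P(x)$,*

$$\big(\Theta(R,\bar r)-\eta\big)\|x-x^*\|\le\|\nabla g(x)+p\|,\qquad\bar r=\max\{\|x\|,\tau,1\}.\tag{3.2}$$

*If $R>R_c(\eta,\tau)$, then $\inf_{r\ge\tau}\Theta(R,r)>\eta$, and $x^*$ is the only $s$-sparse equilibrium.*

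**Proof.** Write $p$ as in equation 2.1, and let $p^*=-\nabla g(x^*)=\lambda\xi^*-\hat x^*$. Put

$$r=\|x\|,\quad\sigma^*=1-\frac1R,\quad\sigma_0=1-\frac1{\max\{r,\tau\}},\quad\sigma=(\sigma_0)_+=1-\frac1{\bar r},$$

$$y^*=x^*+p^*=\lambda\xi^*+\sigma^*x^*,\qquad y=x+p=(\lambda-\delta)\xi+\sigma_0x.$$

Let $T$ be the union of the two supports. Since $y^*-y=(I-Q)(x^*-x)-(\nabla g(x)+p)$, the RIP gives

$$\|(y^*-y)_T\|\le\eta\|x^*-x\|+\|\nabla g(x)+p\|.$$

It is therefore enough to prove, with $\Theta=\Theta(R,\bar r)\le1$, that

$$\|(y^*-y)_T\|\ge\Theta\,\|x^*-x\|.\tag{3.3}$$

Let $\omega=\sum_i(x_ix_i^*)_+$ and $\omega'=\sum_i(-x_ix_i^*)_+$. We first show that

$$\|(y^*-y)_T\|^2\ge\sigma^{*2}R^2+\sigma^2r^2-2\sigma^*\sigma\omega+2\omega'.\tag{3.4}$$

Set $u_i=\sigma^*|x_i^*|$ and $v_i=\sigma|x_i|$. By lemma 2, on the support of $x$ the entry $y_i$ has the sign of $x_i$, and $|y_i|\ge|x_i|$. The same holds for $y^*$ and $x^*$.

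**Case 1: $\sigma_0\le0$.** Here $\sigma=0$ and $\|y\|_\infty\le\lambda$, while $|y_i^*|=\lambda+u_i$ on the support of $x^*$. Hence $(y_i^*-y_i)^2\ge u_i^2$ for all $i$. If $x_ix_i^*<0$, then $(y_i^*-y_i)^2\ge u_i^2+2|x_ix_i^*|$. Summing gives inequality 3.4.

**Case 2: $\sigma_0>0$.** There are three kinds of index in $T$.

- If $x_i^*\ne0$ and $x_ix_i^*\ge0$, then $(y_i^*-y_i)^2\ge(u_i-v_i+\delta)^2\ge(u_i-v_i)^2+2\delta(u_i-v_i)$.
- If $x_i^*=0$, then $(y_i^*-y_i)^2\ge(v_i-\delta)_+^2\ge v_i^2-2\delta v_i$.
- If $x_ix_i^*<0$, then $(y_i^*-y_i)^2=(|y_i^*|+|y_i|)^2\ge u_i^2+2\delta u_i+v_i^2+2|x_ix_i^*|$.

Summing gives inequality 3.4 with the additional term $2\delta(\|u\|_1-\|v\|_1)$ on the right. This term is nonnegative, because $\delta>0$ implies $\|v\|_1\le\tau-1<R-1\le\|u\|_1$.

Now $\|x^*-x\|^2=R^2+r^2-2\omega+2\omega'$. Inequality 3.3 thus follows from

$$\sigma^{*2}R^2+\sigma^2r^2-2\sigma^*\sigma\omega\ge\Theta^2(R^2+r^2-2\omega).$$

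Both sides are affine in $\omega\in[0,Rr]$, so we check the endpoints. If $r=\bar r$, there is equality at $\omega=0$, and at $\omega=Rr$ the claim is $(R-r)^2\ge\Theta^2(R-r)^2$. If $r<\bar r$, then $\bar r<R$, and $\sigma\le\Theta\le\sigma^*$ because $\Theta^2$ is a weighted mean of $\sigma^2$ and $\sigma^{*2}$. The two endpoints then follow from

$$(\sigma^{*2}-\Theta^2)R^2=(\Theta^2-\sigma^2)\bar r^2\ge(\Theta^2-\sigma^2)r^2,\qquad\sigma^*R-\sigma r\ge\Theta(R-r)\ge0.$$

This proves inequality 3.2.

Finally, let $R>R_c$ and $r\ge\tau$. If $\tau\le1/(1-\eta)$, then $(\kappa r-1)^2\ge(\kappa\tau-1)_+^2$, so $(R,r)$ lies outside the disk in equation 3.1. If $\tau\ge1/(1-\eta)$, the same holds because $\kappa R-1>\eta$ and $\kappa r-1\ge\eta$. Since $\Theta(R,r)\to1$ as $r\to\infty$, the infimum exceeds $\eta$. Uniqueness follows from lemma 3. □

Trajectories need not be sparse. We need sparsity only at approximate equilibria, where it is supplied by the following lemma, proved in the appendix.

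**Lemma 5.** *In setting S, suppose that there is a KKT point $x^*$ of norm $R>\max\{\tau,1/(1-\eta)\}$. Then $x^*$ is $s$-sparse, and so is every $x$ with $\|\nabla g(x)+p\|\le1/10$ for some $p\in P(x)$.*

**Theorem 2.** *In setting F or S, let $x^*$ be a KKT point with $\|x^*\|>R_c(\eta,\tau)$. Then $x^*$ is the unique global minimizer of $F$. Every solution of FTSNF reaches $x^*$ by time $C(1+F(x(0)))$ and stays there. In setting F, it does so by a time $T_{\max}$. The constants $C$ and $T_{\max}$ depend on the data and parameters but not on the solution.*

**Proof.** Since $R_c\ge\max\{\tau,1/(1-\eta)\}$, theorem 1 and lemma 5 give

$$\|x-x^*\|\le C\|\nabla g(x)+p\|\quad\text{if }p\in P(x)\text{ and }\|\nabla g(x)+p\|\le E_0,\tag{3.5}$$

with $E_0=\infty$ in setting F and $E_0=1/10$ in setting S. The rest of the proof uses the threshold only through this bound and $\|x^*\|>\tau$. The positive constants $c$ and $C$ may change between occurrences.

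Given $x$, let $x'=\operatorname{Prox}_\Phi(x+w)$ and $w'=x+w-x'\in\partial\Phi(x')$. As in Carlier (2023),

$$D(x)\ge\Phi(x)-\Phi(x')-w^T(x-x')\ge(w'-w)^T(x-x')=\|x-x'\|^2.$$

The vector $p'=(w'-x')/\tau$ belongs to $P(x')$, and $\nabla g(x')+p'=(2I/\tau-Q)(x-x')$. Applying inequality 3.5 at $x'$ yields

$$\|x-x^*\|\le C\sqrt{D(x)}\quad\text{if }D(x)\le D_0,\tag{3.6}$$

where $D_0>0$, and $D_0=\infty$ if $E_0=\infty$.

Every minimizer of the coercive function $V$ has $D=0$. Hence $W=V-V(x^*)$ is positive except at $x^*$. By lemma 3, $x^*$ is also the unique minimizer of $F$.

The definition of $\Phi^*$ gives $\Phi(x)-\Phi(x^*)\le D(x)+w^T(x-x^*)$. The function $\tau g-\frac12\|\cdot\|^2$ has gradient $-w$ at $x$ and Hessian at least $-I$. Therefore

$$W\le D+\tfrac12\|x-x^*\|^2\le CD\quad\text{if }D\le D_0.\tag{3.7}$$

Near $x^*$, case 1 of lemma 1 applies, so $h$ is a Lipschitz function of $x$ that fixes $x^*$. By inequality 3.6, there is a finite $D_1\in(0,D_0]$ such that $\|x-h\|\le C\sqrt D$ whenever $D\le D_1$. At such points, equations 2.2 and 3.7 give $\dot W\le-cW^{(1+a_1)/2}$. Elsewhere, $\dot W\le-\min\{\alpha,\gamma\}D_1$. Thus

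$$\dot W\le-c\min\{1,W^{(1+a_1)/2}\}.$$

Integrating and using $W\le\tau F$ gives the first time bound.

Suppose now that $E_0=\infty$. For $h\in\operatorname{Prox}_{\tau f}(w)$, we have $p=(w-h)/\tau\in P(h)$ and $\nabla g(h)+p=(I/\tau-Q)(x-h)$. Inequality 3.5 gives $\|x-x^*\|\le C\|x-h\|$. Also,

$$W\le\tau\big(F(x)-F(x^*)\big)\le C\big(\|x-x^*\|+\|x-x^*\|^2\big).$$

Hence $\|x-h\|\ge c\sqrt W$ when $W\ge1$, and then $\dot W\le-cW^{(1+a_2)/2}$. Since $a_2>1$, $W$ falls to 1 in a time bounded independently of $x(0)$, as in Polyakov (2012). This proves the second bound. □

**Remark 1.** No uniform time bound is possible when $\ker A\ne\{0\}$. Indeed, $h-x=-\tau(\nabla g(x)+p)$ with $\|p\|\le\lambda\sqrt n$, so $g$ cannot increase while $\|\nabla g\|>\lambda\sqrt n$. Since $g-\min g$ is comparable to $\|\nabla g\|^2$, all solutions starting in the unbounded set $x^*+\ker A$ have uniformly bounded speed.

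## 4 Some Corollaries of the Threshold

We state these consequences without normalization, for all $\lambda>0$ and $\beta\in(0,1]$.

**Corollary 1.** *Under the RIP of order $2s$ with constant $\eta$, an $s$-sparse KKT point with*

$$\|x^*\|>\lambda\beta\,\frac{1+\sqrt2\,\eta}{1-\eta^2}$$

*is the only $s$-sparse KKT point of problem 1.1.*

**Proof.** By lemma 3, any KKT point is an equilibrium for all sufficiently small $\tau$. Apply theorem 1. □

**Corollary 2.** *In setting F or S, take $\tau=1/(1-\eta)$. Then the conclusions of theorem 2 hold for every KKT point satisfying condition 1.3.*

**Proof.** For this step size, $R_c=1/(1-\eta)$. □

For every other step size, $R_c>1/(1-\eta)$, and theorem 3 shows that condition 1.3 is insufficient.

## 5 Lower Bounds

We specify instances through a positive-definite $Q$ and a vector $c$ with $A^Tb=\lambda\mathbf 1+c$. A nonzero $x\ge0$ is then a KKT point exactly when its *slack*

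$$Qx-\hat x-c=\lambda(\mathbf 1-\xi)\tag{5.1}$$

vanishes on the support and lies in $[0,2\lambda]$ elsewhere.

### 5.1 Sharpness of the Threshold

**Theorem 3.** *Fix $\beta\in(0,1]$, $\eta\in(0,1)$, and $\tau>0$. In each case below, there is an instance in setting F whose unique global minimizer $x^*$ has norm $R$ and which has the stated property.*

1. *If $1<R<\tau$: no solution of FTSNF converges to $x^*$.*
2. *If $\tau<1/(1-\eta)<R<R_c(\eta,\tau)$ and $N\ge1$: the dimension is $2N+2$, and at least $2^N$ other strict local minimizers are asymptotically stable equilibria.*

*In a larger dimension, the same behavior occurs in setting S with $m<n$ and $e=0$. Thus $R_c$ cannot be lowered in theorem 2.*

**Proof.** For part 1, take $A=I_2$, $x^*=R(3/5,4/5)$, and $b=\lambda\mathbf 1+(1-1/R)x^*$. By lemma 1, $x^*=\operatorname{Prox}_f(b)$ is the unique minimizer. At $x^*$, the vector $w=\tau\lambda\mathbf 1-(\tau/R-1)x^*$ has distinct entries in $(0,\tau\lambda)$. Its proximal image is a single vector with at most one nonzero entry. Hence $D(x^*)>0$, and $\int_0^\infty D\,dt<\infty$ rules out convergence to $x^*$.

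For part 2, equation 3.1 lets us choose $r$ slightly larger than $\max\{\tau,1/(1-\eta^2)\}$ so that $r<1/(1-\eta)$ and $\Theta(R,r)<\eta$. Choose $\varepsilon\in(0,1)$ with

$$\theta:=\frac{\|(R-1+\varepsilon,\ r-1+\varepsilon)\|}{\|(R,r)\|}\le\eta.$$

Let $U$ be a reflection of the plane taking $\theta(R,-r)$ to $(R-1+\varepsilon,-(r-1+\varepsilon))$. The symmetric matrix $Q_0=(q_{ij})=I-\theta U$ satisfies

$$\|Q_0-I\|\le\eta,\qquad Q_0(R,-r)^T=(1-\varepsilon)(1,-1)^T.\tag{5.2}$$

Let $Q$ be the direct sum of $Q_0$ and $N$ copies of

$$\frac1rI+\zeta\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

Since $1-\eta<1/r<1$, we can fix $\zeta>0$ so that $\|Q-I\|\le\eta$. For small $t>0$, put

$$t'=\frac{\zeta t}{1/r-1/R+3\zeta},\qquad R'=\sqrt{R^2-2Nt'^2},\qquad r'=\sqrt{r^2-Nt^2},$$

$$c=\big((q_{11}-1/R)R',\ (q_{22}-1/r)r',\ \zeta t\mathbf 1\big).$$

Consider $x^*=(R',0,t'\mathbf 1)$ and the points $x^u=(0,r',tu)$ for $u\in\{(1,0),(0,1)\}^N$. Their norms are $R$ and $r$, and their slacks vanish on their supports.

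By equation 5.2, the second slack of $x^*$ and the first slack of $x^u$ both tend to $\varepsilon$ as $t\to0$. The other slacks of $x^u$ outside its support equal $\zeta t$. The matrix in the definition of nondegeneracy at $x^u$ tends to $\operatorname{diag}(q_{22},\zeta I)\succ0$. For small $t$, therefore, $x^*$ is a KKT point and every $x^u$ is a nondegenerate KKT point. Lemma 4 gives part 2.

To pass to setting S, take $A=Q^{1/2}$, of order $k$. Replace $A$ by $A\oplus A'$ and $b$ by $(b,0)$, where $A'$ has more columns than rows and has the RIP of the required order. A sufficiently large gaussian matrix provides such an $A'$. The data are exact measurements of a $k$-sparse vector, and

$$F(x,x')\ge F(x,0)+\tfrac12\|A'x'\|^2+f(x')>F(x,0)\quad\text{for }x'\ne0.$$

The global minimizer is thus unchanged. The new entries of $\nabla g$ vanish at $x'=0$, so the remaining arguments also persist. □

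**Remark 2.** For a numerical example, take $\beta=1$, $\lambda=10$, $Q=\frac14\begin{pmatrix}3&1\\1&5\end{pmatrix}$, and $A^Tb=(12,13)$. Then $\eta=\sqrt2/4$, and the minimizer $(16,0)$ satisfies condition 1.3. Yet $(0,10.4)$ is a nondegenerate KKT point, and hence a stable equilibrium for every $\tau\le1$. This includes all step sizes allowed by Zhao et al. (2022) with $l=1/16$.

### 5.2 Hardness below the Threshold

One might hope to replace $R_c$ by an exact test that inspects the data. Unless P = NP, no such test runs in polynomial time.

**Theorem 4.** *Fix a rational $\beta\in(0,1]$, $\eta\in(0,1)$, $\tau\in(0,1]$, and a nonempty open interval $J\subset(1/(1-\eta),R_c(\eta,\tau))$. It is coNP-hard to decide whether every solution of FTSNF converges to the global minimizer. This holds for rational instances in setting F whose unique minimizer $x^*$ has norm in $J$, under the promise that either all solutions reach $x^*$ in fixed time or another equilibrium is asymptotically stable.*

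**Proof.** Let a graph have $N$ vertices, adjacency matrix $M$, and independence number $\iota$, and let $1\le K\le N$. Deciding whether $\iota\ge K$ is NP-complete (Karp, 1972). We build an instance that has a spurious equilibrium exactly when $\iota\ge K$. We use the inequality of Motzkin and Straus (1965):

$$v^T(I+M)v\ge(\mathbf 1^Tv)^2/\iota\quad\text{for all }v\ge0.$$

**Construction.** Fix a rational $t\in(0,\eta/\sqrt2)$ such that $R_0\in J$, where

$$\theta=\sqrt2\,t,\qquad\nu_0=1-\theta^2,\qquad r_0=1/\nu_0,\qquad R_0=(1+2t)r_0=R_c(\theta,\tau).$$

Let $Q_0=\begin{pmatrix}1-t&t\\t&1+t\end{pmatrix}$. Then $\|Q_0-I\|=\theta$, and

$$(Q_0-I/R_0)(R_0,0)^T=(Q_0-\nu_0I)(0,r_0)^T=t(r_0,R_0)^T.\tag{5.3}$$

For $u=(v,u_0)\in\mathbb R^N\times\mathbb R$, define a symmetric matrix $B$ and a vector $\ell$ by

$$\tfrac12u^TBu-\ell^Tu=\tfrac12v^T(I+2M)v-\mathbf 1^Tv+\tfrac12(u_0+\mathbf 1^Tv-K-N)^2+\text{const}.$$

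Choose a rational $\zeta$ of order $1/N$ with $\zeta\|B\|\le\theta-\theta^2$. Put $L=N^2+N+1$ and

$$\rho=1-\tfrac12\nu_0^2\varepsilon^2L,\qquad c_0=\rho t(r_0,R_0),\qquad Q=Q_0\oplus(\nu_0I+\zeta B),\qquad c=(c_0,\zeta\varepsilon\ell).$$

Then $\|Q-I\|\le\theta<\eta$. Below, $O(\cdot)$ hides factors bounded by a fixed polynomial in $N$, and $\varepsilon$ is a sufficiently small inverse polynomial in $N$.

A rational $A$ with $A^TA=Q$ can be computed in polynomial time. Take an $LDL^T$ factorization, write each pivot $i/j$ as $ij/j^2$, and split $ij$ into squares using its binary expansion. Set $b=AQ^{-1}(\lambda\mathbf 1+c)$.

**Step 1: Locating the equilibria.** For $\varepsilon=0$, equation 5.3 shows that $(R_0,0,0)$ is a KKT point. It has quadratic growth by lemma 4. The actual objective differs by an affine function with gradient $O(\varepsilon)$, so any minimizer $x^*$ has norm $R=R_0+O(\varepsilon)\in J$. It is unique by lemma 4.

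Let $x$ be another equilibrium. Theorem 1 and equation 3.1, with $\theta$ in place of $\eta$, give

$$(\nu_0\bar r-1)^2\le2\theta^2-(\nu_0R-1)^2=O(\varepsilon).$$

Since $r_0>1\ge\tau$, it follows that $\|x\|=\bar r>\tau$. Thus $x$ is a KKT point, and $\nu:=1/\|x\|=\nu_0+O(\sqrt\varepsilon)$.

**Step 2: A bound on the graph coordinates.** Write $x=(z,\varepsilon u)$ with $z\in\mathbb R^2$, and put $\mu=\nu\|z\|\le1$. Since $c_0>0$, we have $z\ne0$. It is a KKT point of the planar problem with data $(Q_0,c_0)$ and penalty $\lambda\|\cdot\|_1-\mu\|\cdot\|$.

We claim that $\mu\ge\rho$. For $\nu'\in[0,1/R_0]$, let $z(\nu')$ minimize the strongly convex function

$$\tfrac12y^T(Q_0-\nu'I)y-(\lambda\mathbf 1+c_0)^Ty+\lambda\|y\|_1.$$

This minimizer is continuous in $\nu'$, and $z(1/R_0)=(\rho R_0,0)$ by equation 5.3. If $\mu<\rho$, then $\nu'\|z(\nu')\|=\mu$ for some $\nu'\in(0,1/R_0)$. The point $z(\nu')$ is then a KKT point of the same planar problem, with norm greater than $\mu R_0$. Corollary 1 gives $z=z(\nu')$, so $\nu=\nu'<1/R_0$. This contradicts step 1 and proves the claim.

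It follows that $\nu^2\varepsilon^2\|u\|^2=1-\mu^2\le\nu_0^2\varepsilon^2L$, so

$$\|u\|^2\le L+O(\sqrt\varepsilon).\tag{5.4}$$

**Step 3: The case $\iota<K$.** The KKT equations for $u$ are

$$\varepsilon\big(\zeta(Bu-\ell)+(\nu_0-\nu)u\big)=\lambda(\mathbf 1-\xi).$$

The left side is $O(\varepsilon)$, so no $\xi_i$ equals $-1$, and $u\ge0$. The entries of $Bu-\ell$ are at least $-O(\sqrt\varepsilon)$, and they are $O(\sqrt\varepsilon)$ on the support of $u$.

With $S=\mathbf 1^Tv$, the last entry gives $u_0+S-K-N\ge-O(\sqrt\varepsilon)$. Multiplying the other entries by $v$ then gives $v^T(I+2M)v\le S(1+O(\sqrt\varepsilon))$. By the Motzkin–Straus inequality, $S\le\iota+O(\sqrt\varepsilon)$. Hence $u_0\ge N+1-O(\sqrt\varepsilon)$, which contradicts inequality 5.4.

So $x^*$ is the only equilibrium. The set $Z=\{x:\Theta(R,\bar r)\le\eta\}$ is compact, and it excludes $x^*$ because $\Theta(R,R)=1-1/R>\eta$. The graph of $P$ over $Z$ is compact, so $\|\nabla g(x)+p\|$ is bounded away from zero there. Outside $Z$, theorem 1 gives $(\eta-\theta)\|x-x^*\|\le\|\nabla g(x)+p\|$. Thus inequality 3.5 holds with $E_0=\infty$, and the proof of theorem 2 gives fixed-time convergence.

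**Step 4: The case $\iota\ge K$.** Let $\mathcal I$ be a maximum independent set, and let $u^{\mathcal I}=(\mathbf 1_{\mathcal I},K+N-\iota)$, with support $\Sigma$. Then $\|u^{\mathcal I}\|^2\le L-1$. The vector $Bu^{\mathcal I}-\ell$ vanishes on $\Sigma$ and is at least 1 elsewhere. On vectors supported in $\Sigma$,

$$u^TBu=\|v\|^2+(u_0+\mathbf 1^Tv)^2\ge\|u\|^2/(2N+2).$$

For $\nu\in[\nu_0,\nu_0+\varepsilon]$, let $u(\nu)$ be supported on $\Sigma$ and solve $(\zeta B_{\Sigma\Sigma}-(\nu-\nu_0)I)u_\Sigma=\zeta\ell_\Sigma$. Then $u(\nu)=u^{\mathcal I}+O(\varepsilon)$. Put

$$x(\nu)=(0,z_2(\nu),\varepsilon u(\nu)),\qquad z_2(\nu)=\frac{\rho tR_0}{1+t-\nu}.$$

The function $z_2$ increases from $z_2(\nu_0)=\rho r_0$. At $\nu=\nu_0$,

$$\nu^2\|x(\nu)\|^2\le\rho^2+\nu_0^2\varepsilon^2(L-1)=1-\nu_0^2\varepsilon^2+O(\varepsilon^4)<1.$$

At $\nu=\nu_0+\varepsilon$, we have $\nu\|x(\nu)\|\ge\rho(1+\varepsilon r_0)>1$. Hence $\|x(\nu)\|=1/\nu$ for some $\nu$ strictly between these values.

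At that point, the slack vanishes on the support. The first slack is $t(z_2(\nu)-\rho r_0)>0$, and each slack at a vertex outside $\mathcal I$ is at least $\zeta\varepsilon(1-O(\varepsilon))>0$. All slacks are $O(\varepsilon)$, and $Q-\nu I$ is positive definite on the support. The point is therefore a nondegenerate KKT point of norm $r_0+O(\varepsilon)\in(\tau,R)$. By lemma 4, it is an asymptotically stable equilibrium different from $x^*$. □

## 6 Conclusion

In settings F and S, $\lambda\beta R_c(\eta,\tau)$ is the exact norm threshold above which a KKT point is guaranteed to attract every trajectory of FTSNF. For small steps, it exceeds the bound in condition 1.3 by the factor $(1+\sqrt2\eta)/(1+\eta)$. The step $\tau=1/(1-\eta)$ removes this loss, and no step does better. Our lower bounds concern worst-case data and initial states. The corresponding thresholds for random matrices, and for the single initial state $x(0)=0$, are not determined here.

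## Appendix: Proof of Lemma 5

The first part follows standard sparsity estimates for the Lasso (Bickel, Ritov, & Tsybakov, 2009). If a vector $u$ is split into blocks $T_0,T_1,\ldots$ of $s$ entries in decreasing order of modulus, then $\sum_{j\ge1}\|u_{T_j}\|\le\|u\|_1/\sqrt s$.

**Claim.** *If $\nabla g(x)+\lambda'\xi=v$, where $\xi\in\partial\|x\|_1$, $\lambda'\ge\lambda/5$, and $\|v\|\le2\lambda'$, then $x$ is $s$-sparse.*

Put $u=x-x_0$ and $K=\sqrt k+1$, so that $16K\le\sqrt{(1-\eta)s}$. We have $\|A^Te\|_\infty\le\lambda'/2$ and $\xi^Tu\ge\|u\|_1-2\sqrt k\|u\|$. Multiplying the equation by $u$ gives

$$\|Au\|^2+\tfrac12\lambda'\|u\|_1\le2\lambda'K\|u\|.$$

Thus $\|u\|_1\le4K\|u\|$. The block decomposition and the RIP give

$$\|Au\|\ge\sqrt{1-\eta}\,\|u\|-2\|u\|_1/\sqrt s\ge\tfrac12\sqrt{1-\eta}\,\|u\|.$$

Hence $\|Au\|\le4\lambda'K/\sqrt{1-\eta}\le\lambda'\sqrt s/4$. If the support of $x$ contained a set $T$ of $s$ indices, then

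$$\tfrac12\lambda'\sqrt s\le\|(\lambda'\xi-A^Te)_T\|\le\sqrt2\,\|Au\|+2\lambda'\le\lambda'\big(\sqrt{2s}/4+2\big).$$

This is false for $s\ge1024$, which proves the claim.

The claim applies to $x^*$ with $\lambda'=\lambda$ and $v=\hat x^*$. For the other assertion, write $p$ as in equation 2.1 and let $E=\nabla g(x)+p$. If $\delta\le4/5$, the claim applies with $\lambda'=\lambda-\delta$ and $v=E+x/\max\{\|x\|,\tau\}$, because $\|v\|\le1/10+1-\delta\le2\lambda'$.

It remains to exclude $\delta>4/5$. In that case $\|x\|_1<R/5$. Let $p^*=-\nabla g(x^*)$ and $d=x^*-x$. Lemma 2 gives $\|p\|_\infty\le\lambda-\delta$, $\|p^*\|_\infty\le\lambda$, and $p^Tx\ge(\lambda-1)\|x\|_1$. Since $p^{*T}x^*=\lambda\|x^*\|_1-R$, we obtain

$$\|Ad\|^2=(p-p^*-E)^Td\le(1-\delta)R+\|x\|_1+\|d\|/10\le0.52R.$$

Splitting $x$ into blocks and using the $s$-sparsity of $x^*$ gives

$$\|Ad\|\ge\sqrt{1-\eta}\,(R-\|x\|_1)-\sqrt{2/s}\,\|x\|_1\ge0.79\sqrt{1-\eta}\,R.$$

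Since $(1-\eta)R>1$, this implies $\|Ad\|^2>0.62R$, a contradiction. □
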